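\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the replicability of answers to adaptive statistical queries\\
\large Near-optimal sample complexity through noise injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of making an interactive data analysis replicable. An analyst asks $k$ statistical queries, one after the other, about a fixed distribution on $N$ points. With probability $1-\rho$, all answers should be accurate to within $\alpha$, and a second run with the same seed and a new sample should return exactly the same answers. For this task, earlier work left the dependence on $k$ between linear and quadratic. We show that the sample complexity is
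\[
\frac{1}{\alpha^2\rho^2}\,\min\Big\{k^2,\ \frac{\log^2N}{\alpha^4},\ N\Big\},
\]
up to logarithmic factors in $k$, $1/\alpha$ and $1/\rho$. Our first contribution consists of two mechanisms that answer exponentially many adaptive queries replicably. Our second is a matching lower bound, which holds even if the queries are fixed in advance and merely revealed one at a time. On large domains, we also determine up to a constant factor the cost of every schedule of batched queries. Both contributions share a viewpoint with work on adversarial robustness, which is to treat a decision rule as a probabilistic mapping that is Lipschitz for the total variation distance or a R\'enyi divergence.
\end{abstract}

\section{Introduction}

Concerns about the reliability of empirical findings have prompted a mathematical theory of replicability. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} call an algorithm replicable if two runs with the same seed and independent samples are likely to give the same output. Estimating one expectation in this way is well understood, and so is estimating many expectations that are all specified at the outset~\cite{KVYZ,HIKLY}. Real analyses are seldom specified at the outset. The next question usually depends on the last answer, and the same data serve for all of them.

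How replicability composes in such situations was asked by Bun et al.~\cite{BGH}. Banihashem et al.~\cite{BBEGH} recently proved that $k$ rounds cost a factor $k^2$ when every round may bring a new distribution and a fresh sample. The standard setting of adaptive data analysis has one distribution and one sample, which the algorithm may study before the first question arrives. We settle that setting for statistical queries. Our terminology follows the analysis of randomized classifiers by Pinot et al.~\cite{Pinot}, with the sampling error in the role of the adversarial perturbation.

\subsection{Statistical queries in brief}

Let $\X=\{1,\dots,N\}$ and let $p$ be an unknown distribution on $\X$. A \emph{statistical query}~\cite{Kearns} is a function $q:\X\to[-1,1]$. We view $p$ and $q$ as vectors of $\R^N$, so that the true value of the query is $\ip qp$. The algorithm holds a sample $S\sim p^{\otimes n}$, whose empirical distribution we denote by $\hat p$. If $q$ does not depend on $S$, then
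\begin{equation}\label{eq:basic}
\E\ip{q}{\hat p-p}^2\le\frac1n,\qquad
\E e^{u\ip{q}{\hat p-p}}\le e^{u^2/(2n)}\quad(u\in\R),\qquad
\E\norm{\hat p-p}_2^2\le\frac1n .
\end{equation}
The empirical value $\ip q{\hat p}$ is accurate, but it varies from one sample to the next. Rounding it to a randomly shifted grid of width $\alpha$ makes two runs agree, except with probability $O(1/(\alpha\sqrt n))$~\cite{ILPS}.

\subsection{Replicability in the presence of an analyst}

A \emph{mechanism} holds $S$ and an independent seed $r$, which contains all of its randomness. At step $t=1,\dots,k$ it receives a query $q_t$ and returns a real number $a_t$, which is a function of $(S,r,q_1,\dots,q_t)$. An \emph{analyst} chooses each $q_t$ as a function of $a_1,\dots,a_{t-1}$. The \emph{transcript} of the interaction is $\tau(S,r)=(a_1,\dots,a_k)$. All maps are assumed measurable, and logarithms are natural.

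\begin{definition}[Valid mechanism]\label{def:valid}
A mechanism is \emph{$(\alpha,\rho)$-valid} if, for every distribution $p$ and every analyst,
\[
\Prob\big[\tau(S,r)\ne\tau(S',r)\big]\le\rho
\qquad\text{and}\qquad
\Prob\Big[\max_{t\le k}|a_t-\ip{q_t}{p}|>\alpha\Big]\le\rho ,
\]
where $S,S'\sim p^{\otimes n}$ are independent. We write $n^*(k,N,\alpha,\rho)$ for the least $n$ for which such a mechanism exists.
\end{definition}

The definition covers analysts who know $p$. By averaging, it also covers randomized analysts who use the same coins in both runs. We will also consider \emph{batches}. Given a schedule $(k_1,\dots,k_B)$ of positive integers with sum $k$, the mechanism receives all $k_j$ queries of batch $j$ before it answers them. Unless a schedule is mentioned, all batches have size one.

Randomized rounding and a union bound give $n^*=O(k^2/(\alpha^2\rho^2))$. The best lower bound for a fixed distribution is $\widetilde\Omega(k/(\alpha^2\rho^2))$, and it already holds for a single batch~\cite{HIKLY}. This leads to our question: \textbf{\emph{how many samples does it take to answer $k$ adaptive queries about one distribution replicably?}}

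\subsection{Contributions}

The following theorem answers the question for all values of the parameters, up to logarithmic factors.

\begin{theorem}[Sample complexity of replicable adaptive analysis]\label{th:main}
There are absolute constants $c,C>0$ such that the following holds. Let $k\ge1$, $N\ge C$ and $\alpha,\rho\in(0,c]$, and set
\[
F=\frac{1}{\alpha^2\rho^2}\,\min\Big\{k^2,\ \frac{\log^2N}{\alpha^4},\ N\Big\}.
\]
Then
\[
\frac{c\,F}{\log^4(1/\alpha)}\ \le\ n^*(k,N,\alpha,\rho)\ \le\ C\,F\log^4\frac{k}{\alpha\rho}.
\]
The lower bound improves to $cF$ if $N\ge\alpha^{-16}$ or if $N\log^2N\le\alpha^{-4}$.
\end{theorem}

Our first contribution is a pair of mechanisms whose sample size is polylogarithmic in $k$.
\begin{enumerate}
\item In Section~\ref{sec:renyi} we let a randomized classifier decide whether the current model of $p$ needs an update. The classifier is robust for the R\'enyi divergence of order $\infty$. As a result, the probability that two runs diverge scales with the number of updates and not with the number of queries. This gives the term $\log^2N/\alpha^4$.
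\item In Section~\ref{sec:cascade} we inject Gaussian noise into the histogram once, and compute all answers by post-processing. The difficulty is that an adaptive analyst can overfit the injected noise. We prevent this with a logarithmic number of noisy copies, arranged so that the information released about them decays geometrically. This gives the term $N$, whereas rounding the whole histogram accurately enough for all queries costs $N^2$.
\end{enumerate}

Our second contribution is the lower bound of Section~\ref{sec:lower}. Besides Theorem~\ref{th:main}, it has two consequences.
\begin{enumerate}
\item Adaptive composition costs a factor $k^2$ even for one distribution and one sample. For small $\alpha$, this happens on a domain of size $O(k^2)$, which is the smallest possible size up to logarithmic factors.
\item On large domains, a schedule $(k_1,\dots,k_B)$ has sample complexity $\Theta\big((\sum_j\sqrt{k_j})^2/(\alpha^2\rho^2)\big)$, with no logarithmic loss.
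\end{enumerate}

\section{Related Work}

\subsection{Replicability and composition}

Impagliazzo et al.~\cite{ILPS} gave the replicable oracle for one query. They also proved a lower bound for one coin, by following the law of the output as the bias varies continuously. For $k$ queries given together, Karbasi et al.~\cite{KVYZ} combined Gaussian noise with correlated sampling, using the link between replicability and total variation from~\cite{BGH,KKMV}. Hopkins et al.~\cite{HIKLY} related that problem to tilings of small surface area and proved that its sample complexity is $\widetilde\Theta(k/(\alpha^2\rho^2))$. These upper bounds couple the entire output at once, as does the general conversion from privacy to replicability in~\cite{BGH}. They therefore need all queries in advance.

The closest work is that of Banihashem et al.~\cite{BBEGH}. They prove that non-adaptive composition has nearly linear cost. They also prove a quadratic lower bound in a game where each round has its own distribution and its own fresh sample. The insight that replication errors must accumulate over rounds is theirs. In their game, nothing can be learned about a round before it starts. In ours, the mechanism may have seen every point of the domain many times before the first query, and it can round what it knows in advance. Section~\ref{sec:cascade} shows that this defeats the quadratic bound when $N\ll k^2$, so a different argument is needed.

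\subsection{Studying adaptive data analysis}

Without replicability, adaptive queries are usually handled through differential privacy or short descriptions of the transcript~\cite{DFHPRR,BH,BNSSSU}. The distinction between offline, online and adaptive queries is studied for privacy in~\cite{BSU}. The mechanism of Section~\ref{sec:renyi} has the architecture of private multiplicative weights~\cite{HR} and of the sparse vector technique~\cite{DNRRV}. Paying only for the tests that fire is familiar in that literature; see in particular~\cite{CL}. We show that the same accounting applies to a step-by-step coupling of two runs.

Section~\ref{sec:cascade} uses the additive updates of~\cite{GRU} and a description-length argument in the style of~\cite{DFHPRR,BH}. The idea of protecting the seed as if it were the data comes from robust streaming~\cite{HKMMS}, where telescoping sums of estimators also appear~\cite{WZ}. What we add is a telescoping sum over independent copies of the same estimate, together with the recurrence~\eqref{eq:rec} that makes it work.

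\subsection{Robustness based on noise injection}

Pinot et al.~\cite{Pinot} call a randomized classifier robust if nearby inputs give nearby output distributions. They show that total variation robustness changes the risk under attack by an additive term, while R\'enyi robustness gives a multiplicative bound. They build robust classifiers by noise injection and post-processing, and they study when the mode of the output is preserved. They do not consider replicability. Our upper bounds parallel their additive bound, their multiplicative bound and their post-processing principle, one for each term of Theorem~\ref{th:main}. Our lower bound also tracks when a mode is preserved.

\section{Robust probabilistic mappings and shared seeds}

\subsection{Robustness for probabilistic mappings}

For probability measures $\mu,\nu$, let $D_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $D_\infty(\mu,\nu)=\log\sup_E\mu(E)/\nu(E)$. The next definition asks for the robustness of~\cite{Pinot} at all scales.

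\begin{definition}[Robust mapping]
A \emph{probabilistic mapping} $\m$ assigns a probability measure $\m(x)$ to each $x\in\R^d$. It is \emph{$\kappa$-robust w.r.t.\ $D$} if $D(\m(x),\m(x'))\le\kappa\norm{x-x'}_2$ for all $x,x'$.
\end{definition}

We need three such mappings. The first is analyzed in~\cite{Pinot}, and the second uses the density of Kindler et al.~\cite{KORW}.

\begin{lemma}[Three noise injections]\label{lem:noise}
Let $\alpha,\sigma>0$.
\begin{enumerate}
\item[(i)] The mapping $x\mapsto\mathcal N(x,\sigma^2I_d)$ is $\frac1{2\sigma}$-robust w.r.t.\ $D_{TV}$.
\item[(ii)] Adding noise with density $f(z)=\prod_{i\le d}\alpha^{-1}\cos^2(\frac{\pi z_i}{2\alpha})$ on $[-\alpha,\alpha]^d$ is $\frac{\pi}{2\alpha}$-robust w.r.t.\ $D_{TV}$.
\item[(iii)] The randomized classifier from $\R$ to the labels $b\in\{-1,0,1\}$ defined by
\begin{equation}\label{eq:soft}
\m(z)_b\ \propto\ \exp\Big(\frac{bz-\frac23\alpha|b|}{\sigma}\Big)
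\end{equation}
is $\frac2\sigma$-robust w.r.t.\ $D_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=x-x'$. In (i) the distance equals $2\Phi(\norm v_2/2\sigma)-1\le\norm v_2/(\sigma\sqrt{2\pi})$, where $\Phi$ is the standard Gaussian distribution function.

For (ii), the function $g=\sqrt f$ is Lipschitz on $\R^d$. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/(2\alpha)$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\norm{f-f(\cdot-v)}_{L^1}\le\norm{g-g(\cdot-v)}_{L^2}\le\norm{\ip{v}{\nabla g}}_{L^2}=\frac{\pi\norm v_2}{2\alpha}.
\]

In (iii), moving from $z$ to $z'$ changes each weight, and hence their sum, by a factor of at most $e^{|z-z'|/\sigma}$.
\end{proof}

\subsection{From robustness to replicability}

A shared seed turns close distributions into equal outputs. The following form of correlated sampling is due to Angel and Spinka.

\begin{lemma}[\cite{AS}]\label{lem:couple}
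Suppose that each $\m(x)$ has a density $f_x$ on $\R^d$. There are a seed $r$ and a map $Z$ such that $Z(x,r)\sim\m(x)$ and $\Prob[Z(x,r)\ne Z(x',r)]\le2D_{TV}(\m(x),\m(x'))$ for all $x,x'$.
\end{lemma}

\begin{proof}
Let $r$ be a unit-rate Poisson process of points $(z,h,t)\in\R^d\times\R_+\times\R_+$. Among the points with $h<f_x(z)$, take the one with the least $t$, and output its $z$. This output has density $f_x$. Let $\delta=D_{TV}(\m(x),\m(x'))$. The earliest point below $\max(f_x,f_{x'})$ lies below $\min(f_x,f_{x'})$ with probability $(1-\delta)/(1+\delta)\ge1-2\delta$, and in that case the outputs agree.
\end{proof}

Our mechanisms use $S$ only through $\hat p$, and they remain well defined when $\hat p$ is replaced by $p$. We call the resulting interaction the \emph{reference run}. It depends on $r$ but not on $S$, so~\eqref{eq:basic} applies to its queries.

\begin{lemma}[Reference run]\label{lem:ref}
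Suppose that, for every $p$ and every analyst, the reference run has an error above $\alpha$ with probability at most $\rho/2$, and its transcript differs from $\tau(S,r)$ with probability at most $\rho/2$. Then the mechanism is $(\alpha,\rho)$-valid.
\end{lemma}

\begin{proof}
If $\tau(S,r)$ and $\tau(S',r)$ both equal the reference transcript, they are equal. Equal transcripts have equal queries, so accuracy also transfers from the reference run.
\end{proof}

\section{Replicability gap for robust mappings}

\subsection{Additive gap w.r.t.\ $D_{TV}$}

We begin with the bound that known techniques provide. Each batch adds its own term to the probability of divergence.

\begin{proposition}[Additive bound]\label{prop:add}
For every $N$ and every schedule $(k_1,\dots,k_B)$, there is an $(\alpha,\rho)$-valid mechanism as soon as
$n\ge4\pi^2\big(\sum_j\sqrt{k_j}\big)^2/(\alpha^2\rho^2)$.
\end{proposition}

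\begin{proof}
Write batch $j$ as a matrix $Q\in[-1,1]^{k_j\times N}$. Answer it with $Z_j(Q\hat p,r_j)$, where $Z_j$ is given by Lemma~\ref{lem:couple} for the mapping of Lemma~\ref{lem:noise}(ii), and the seeds $r_j$ are independent. The reference run never errs by more than $\alpha$.

Let $Q_j$ be batch $j$ of the reference run. It is independent of $(S,r_j)$. The real run can differ from the reference run only if $Z_j(Q_j\hat p,r_j)\ne Z_j(Q_jp,r_j)$ for some $j$. This has probability at most
\[
\sum_j\frac\pi\alpha\,\E\norm{Q_j(\hat p-p)}_2\le\frac{\pi}{\alpha\sqrt n}\sum_j\sqrt{k_j}\le\frac\rho2 .
\]
Lemma~\ref{lem:ref} applies.
\end{proof}

\subsection{Multiplicative gap w.r.t.\ $D_\infty$}\label{sec:renyi}

Under R\'enyi robustness, a label that is rarely returned is even more rarely disputed. Let $\m$ be the classifier~\eqref{eq:soft} and let $U$ be uniform on $[0,1]$. Set $b(z,U)=1$ if $U<\m(z)_1$, set $b(z,U)=-1$ if $U>1-\m(z)_{-1}$, and set $b(z,U)=0$ otherwise. By Lemma~\ref{lem:noise}(iii),
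\begin{equation}\label{eq:mult}
\Prob[b(z,U)\ne b(z',U)]\le\sum_{b=\pm1}|\m(z)_b-\m(z')_b|
\le\big(e^{2|z-z'|/\sigma}-1\big)\,\Prob[b(z,U)\ne0].
\end{equation}

We therefore design a mechanism in which the nonzero labels are rare. Let
\[
T=\Big\lfloor\frac{18\log N}{\alpha^2}\Big\rfloor+1,\qquad
\sigma=\frac{\alpha}{3\log(6(k+T)/\rho)} .
\]
The mechanism keeps a distribution $h$ on $\X$, which is initially uniform. On query $q$, it repeats the following \emph{test} as long as it has made fewer than $T$ updates in total.
\begin{quote}
Take a new uniform variable $U$ from the seed and compute $b=b(\ip q{\hat p-h},U)$. If $b=0$, stop testing. Otherwise \emph{update} $h$ to the distribution proportional to $h(i)e^{b\alpha q(i)/3}$.
\end{quote}
It then answers $\ip qh$. The whole interaction contains at most $k+T$ tests.

\begin{theorem}[Multiplicative bound]\label{th:mult}
This mechanism is $(\alpha,\rho)$-valid as soon as
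\[
n\ge\frac{256\,T^2}{\sigma^2\rho^2}=O\Big(\frac{\log^2N}{\alpha^6\rho^2}\,\log^2\frac{k+T}{\rho}\Big).
\]
\end{theorem}

\begin{proof}
We first show that the reference run is accurate. Consider one of its tests, and let $z=\ip q{p-h}$. Call the label $b$ wrong if $b\ne0$ and $bz<\alpha/3$, or if $b=0$ and $|z|>\alpha$. In~\eqref{eq:soft}, the weight of a wrong label is at most $e^{-\alpha/(3\sigma)}$ times the weight of another label. So some test returns a wrong label with probability at most $3(k+T)e^{-\alpha/(3\sigma)}=\rho/2$.

Suppose that no label is wrong. By Hoeffding's lemma, an update from $h$ to $h'$ satisfies
\[
\mathrm{KL}(p\,\|\,h')-\mathrm{KL}(p\,\|\,h)
=-\frac{b\alpha}3\ip qp+\log\sum_ih(i)e^{b\alpha q(i)/3}
\le-\frac\alpha3\,bz+\frac{\alpha^2}{18}\le-\frac{\alpha^2}{18}.
\]
The divergence is nonnegative and initially at most $\log N$, so there are fewer than $T$ updates. Every query thus ends with the label $0$, and its answer is within $\alpha$ of the true value.

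We now compare the two runs. Let $q_\ell$, $z_\ell$ and $U_\ell$ belong to test $\ell$ of the reference run, and set $\Delta_\ell=\ip{q_\ell}{\hat p-p}$. The runs can differ only if, for some $\ell$, this test takes place and $b(z_\ell,U_\ell)\ne b(z_\ell+\Delta_\ell,U_\ell)$.

Condition on $U_1,\dots,U_{\ell-1}$. This determines whether the test takes place, as well as $q_\ell$ and $z_\ell$, and it does not affect the law of $(S,U_\ell)$. Put $u=2/\sigma$, which is at most $\sqrt n$. By~\eqref{eq:basic} and the Cauchy--Schwarz inequality,
\[
\E_S\big[e^{u|\Delta_\ell|}-1\big]\le\E_S\big[u|\Delta_\ell|e^{u|\Delta_\ell|}\big]
\le\frac u{\sqrt n}\big(2e^{2u^2/n}\big)^{1/2}\le\frac{4u}{\sqrt n}.
\]
Apply~\eqref{eq:mult} and sum over $\ell$. The runs differ with probability at most
\[
\frac{8}{\sigma\sqrt n}\,\E[\text{number of updates in the reference run}]\le\frac{8T}{\sigma\sqrt n}\le\frac\rho2 .
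\]
Lemma~\ref{lem:ref} applies.
\end{proof}

For data described by $d$ bits and constant $\alpha,\rho$, about $d^2\log^2k$ samples are thus enough for $k$ adaptive queries. The bound deteriorates quickly as $\alpha$ decreases. The next section deals with high accuracy.

\section{Building a mechanism from Gaussian pre-processing}\label{sec:cascade}

Let us rescale the problem by setting $\theta=\sqrt N\,p$ and $u_t=q_t/\sqrt N$. Then $\norm\theta_2^2\le N$, $\norm{u_t}_2\le1$ and $\ip{u_t}\theta=\ip{q_t}p$. By Lemmas~\ref{lem:noise} and~\ref{lem:couple}, about $N/(\sigma^2\rho^2)$ samples let two runs agree on a vector $Y\sim\mathcal N(\theta,\sigma^2I_N)$. Any post-processing of $Y$ is then replicable at no further cost. To reach the term $N$ of Theorem~\ref{th:main}, we must take $\sigma$ nearly as large as $\alpha$. This is harmless for a fixed query. However, an analyst who sees the values $\ip{u_t}Y$ can learn the direction of $Y-\theta$, in which the error is about $\sigma\sqrt N$.

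\subsection{A cascade of noisy copies}

Let $J\ge2$ be the least integer such that $3^{J-2}>N(J+1)^2/\alpha^2$, so that $J=O(\log(N/\alpha))$. Set
\[
\gamma=\frac{\alpha}{J+1},\qquad \Lambda=\log\frac{20kJ}{\rho},\qquad \sigma^2=\frac{\gamma^2}{32\Lambda}.
\]
The \emph{cascade} receives vectors $Y_1,\dots,Y_J\in\R^N$ and sets $Y_0=0$. For $j=0,\dots,J-1$, it keeps a \emph{tracker} $w_j\in\R^N$ of the difference $D_j=Y_{j+1}-Y_j$. All trackers start at $0$. On query $u$, it does the following for each $j$.
\begin{quote}
While $|\ip u{D_j-w_j}|>\gamma$, update $w_j$ to $w_j+\gamma bu$, where $b$ is the sign of $\ip u{D_j-w_j}$.
\end{quote}
It then answers $\ip u{w_0+\dots+w_{J-1}}$. The differences telescope, so this answer is always within $J\gamma$ of $\ip u{Y_J}$. We show that, with high probability, the last tracker is never updated. The analyst then has no way to overfit $Y_J$.

\begin{lemma}[Accuracy of the cascade]\label{lem:cascade}
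Let $\norm\theta_2^2\le N$, and let $Y_i=\theta+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma^2I_N)$. Consider any analyst who asks $k$ adaptive queries of Euclidean norm at most one. With probability at least $1-\rho/2$, every answer is within $\alpha$ of $\ip{u_t}\theta$.
\end{lemma}

\begin{proof}
An update decreases $\norm{D_j-w_j}_2^2$ by $2\gamma|\ip u{D_j-w_j}|-\gamma^2\norm u_2^2\ge\gamma^2$, so all loops terminate. Let $T_j$ be the total number of updates of tracker $j$, and put $T_J=0$. From now on $w_j$ denotes the final value of the tracker. Then
\begin{equation}\label{eq:pot}
\gamma^2T_j\le\norm{D_j}_2^2-\norm{D_j-w_j}_2^2=2\ip{w_j}{D_j}-\norm{w_j}_2^2 .
\end{equation}

\emph{Step 1: replaying the interaction without one copy.}
Fix $i\in\{1,\dots,J\}$. The copy $Y_i$ is used only by trackers $i-1$ and $i$, and only by tracker $J-1$ if $i=J$. An update of one of these trackers is described by the tracker, the index of the query and the sign. The list of all their updates is therefore a word of length $T_{i-1}+T_i$ over an alphabet of size at most $4k$.

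Given any word $W$ over this alphabet, define a replay of the interaction as follows. The analyst and the other trackers act as usual. The trackers that use $Y_i$ perform, at query $t$, exactly the updates that $W$ lists with index $t$. The queries $u_t^W$ and the final trackers $w_j^W$ of the replay depend only on $W$ and $(Y_l)_{l\ne i}$, so they are independent of $\xi_i$. By induction on $t$, the replay of the true word is the true interaction.

\emph{Step 2: a union bound over words.}
For a fixed $w$ and $x>0$ we have $(\norm w_2^2/4+x)^2\ge\norm w_2^2\,x$. The Gaussian tail bound then gives
\[
\Prob\big[|\ip w{\xi_i}|>\tfrac14\norm w_2^2+x\big]\le2e^{-x/(2\sigma^2)} .
\]
We apply this to $w^W_{i-1}$, and to $w^W_i$ if $i<J$, for every $i$ and every word $W$. For a word of length $\ell$ we take $x=2\sigma^2\Lambda(\ell+1)=\gamma^2(\ell+1)/16$. The total failure probability is at most
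\[
4J\sum_{\ell\ge0}(4k)^\ell e^{-\Lambda(\ell+1)}\le8Je^{-\Lambda}.
\]
For $i=J$ and the empty word, we also require that
\begin{equation}\label{eq:last}
|\ip{u_t^\emptyset}{\xi_J}|\le\gamma\qquad\text{for all }t\le k .
\end{equation}
This fails with probability at most $2ke^{-\gamma^2/(2\sigma^2)}\le2ke^{-\Lambda}$. Since $(8J+2k)e^{-\Lambda}\le\rho/2$, we may assume that none of these bounds fails. Applied to the true words, they give
\begin{equation}\label{eq:corr}
|\ip{w_j}{\xi_i}|\le\tfrac14\norm{w_j}_2^2+\frac{\gamma^2}{16}(T_{i-1}+T_i+1)
\qquad\text{whenever tracker $j$ uses }Y_i .
\end{equation}

\emph{Step 3: geometric decay.}
For $1\le j\le J-1$ we have $D_j=\xi_{j+1}-\xi_j$. When we insert~\eqref{eq:corr} into~\eqref{eq:pot}, the terms in $\norm{w_j}_2^2$ cancel. What remains is $8T_j\le T_{j-1}+2T_j+T_{j+1}+2$, that is,
\begin{equation}\label{eq:rec}
6T_j\le T_{j-1}+T_{j+1}+2 .
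\end{equation}
We claim that $3T_j\le T_{j-1}$ for $1\le j\le J$, and argue by downward induction. The claim is trivial when $T_j=0$, and in particular for $j=J$. If $T_j\ge1$, the induction hypothesis gives $T_{j+1}+2\le3T_j$, and the claim follows from~\eqref{eq:rec}.

For $j=0$ we have $D_0=\theta+\xi_1$. Equations~\eqref{eq:pot} and~\eqref{eq:corr} give
\[
\gamma^2T_0\le2\ip{w_0}\theta-\tfrac12\norm{w_0}_2^2+\frac{\gamma^2}8(T_0+T_1+1)\le2N+\frac{\gamma^2}8(2T_0+1).
\]
Hence $T_0\le3N/\gamma^2<3^{J-1}$, and therefore $T_{J-1}=0$. The true word for $i=J$ is empty, so~\eqref{eq:last} holds for the true queries. Every answer is then within $J\gamma+\gamma=\alpha$ of $\ip{u_t}\theta$.
\end{proof}

\subsection{Replicability of the cascade}

\begin{theorem}[Gaussian pre-processing]\label{th:gauss}
There is an $(\alpha,\rho)$-valid mechanism as soon as
\[
n\ge\frac{4JN}{\sigma^2\rho^2}=O\Big(\frac{N}{\alpha^2\rho^2}\,\log^3\frac N\alpha\,\log\frac{kJ}{\rho}\Big).
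\]
\end{theorem}

\begin{proof}
Let $x(\hat p)\in\R^{NJ}$ consist of $J$ copies of $\sqrt N\hat p$. The mechanism draws $(Y_1,\dots,Y_J)=Z(x(\hat p),r)$, where $Z$ is given by Lemma~\ref{lem:couple} for the mapping $x\mapsto\mathcal N(x,\sigma^2I_{NJ})$. It then runs the cascade on the queries $q_t/\sqrt N$. The reference run is accurate by Lemma~\ref{lem:cascade}.

For a given analyst, the transcript is a function of $(Y_1,\dots,Y_J)$. By Lemma~\ref{lem:noise}(i) and~\eqref{eq:basic}, the real run therefore differs from the reference run with probability at most
\[
\frac1\sigma\,\E\norm{x(\hat p)-x(p)}_2\le\frac1\sigma\sqrt{\frac{JN}n}\le\frac\rho2 .
\]
Lemma~\ref{lem:ref} applies.
\end{proof}

\section{Mode preservation and the lower bound}\label{sec:lower}

Once its seed and its queries are fixed, any mechanism is a probabilistic mapping from distributions to transcripts, with the sample as the injected noise. Replicability says that this mapping usually has a dominant mode. We will move the distribution in a random direction that is tied to one query. The mode of the earlier answers survives the move, because those answers were chosen without knowledge of the direction. Accuracy forces the mode of the new answers to change. Each query thus creates its own region in which two runs disagree.

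\subsection{Robustness of the sampling map}

For $s\in\R^N$, let $p_s(i)=e^{s_i}/\sum_le^{s_l}$. For a distribution $p$, let $\norm v_{L^2(p)}^2=\sum_ip(i)v_i^2$.

\begin{lemma}\label{lem:grad}
Let $E\subseteq\X^n$ and $P_E(s)=p_s^{\otimes n}(E)$. For all $s,v\in\R^N$,
\[
|\ip{\nabla P_E(s)}v|\le\tfrac12\sqrt n\,\norm v_{L^2(p_s)},
\qquad\text{and hence}\qquad
\norm{\nabla P_E(s)}_2\le\tfrac12\sqrt{n\max_ip_s(i)} .
\]
\end{lemma}

\begin{proof}
Differentiation gives $\ip{\nabla P_E(s)}v=\mathrm{Cov}(\one_E(S),\sum_{l\le n}v_{S_l})$ for $S\sim p_s^{\otimes n}$. The two variances are at most $1/4$ and $n\norm v_{L^2(p_s)}^2$.
\end{proof}

\subsection{Lower bound for every schedule}

\begin{theorem}[Lower bound]\label{th:lower}
Let $\alpha\le1/40$ and $\rho\le1/100$, and suppose that
\begin{equation}\label{eq:domain}
N\ge2\cdot10^6\,k^2\exp\big(32\alpha\sqrt{k\log N}\big).
\end{equation}
Let $(k_1,\dots,k_B)$ be a schedule with sum $k$, and let $K=\sum_j\sqrt{k_j}$. Every $(\alpha,\rho)$-valid mechanism for this schedule has
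\[
n\ge10^{-8}\,\frac{K^2}{\alpha^2\rho^2}.
\]
This holds even if validity is required only for analysts who ignore the answers.
\end{theorem}

\begin{proof}
Set $\beta=8\alpha\le1/5$ and $\eta=10^{-6}/k^2$. It suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:contra}
\rho\beta\sqrt n\le10^{-3}K .
\end{equation}

\emph{The instance.}
Draw independent uniform angles $\omega_{t,i}$ and $\varphi_t$ in $[0,2\pi)$, for $t\le k$ and $i\le N$. The queries and the distribution $p=p_s$ are given by
\[
q_t(i)=\cos\omega_{t,i},\qquad s_i=\beta\sum_{t\le k}\cos(\omega_{t,i}-\varphi_t).
\]
Let $v_t\in\R^N$ have entries $v_{t,i}=\sin(\omega_{t,i}-\varphi_t)$, so that $\partial s/\partial\varphi_t=\beta v_t$. The differences $\omega_{t,i}-\varphi_t$ are independent and uniform modulo $2\pi$. Given their cosines, the signs of the $v_{t,i}$ are therefore independent and uniform.

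\emph{The modes.}
For fixed $(r,\omega)$, the answers to the first $j$ batches are a function of $S$. Let $\Pi_j$ be the partition of the finite set $\X^n$ into the level sets of this function. It depends only on $r$ and on the queries of the first $j$ batches. Let $M_j=\max_{E\in\Pi_j}P_E(s)$. We call a cell attaining the maximum the \emph{mode}, with ties broken by a fixed ordering of the subsets of $\X^n$. Let $G_j=\nabla P_E(s)$ for that cell $E$.

The partitions refine one another, so $1=M_0\ge M_1\ge\dots\ge M_B$. Two runs agree with probability $\sum_{E\in\Pi_B}P_E(s)^2\le M_B$. Hence, for every $(\omega,\varphi)$ and every $j$,
\begin{equation}\label{eq:mode}
\E_r[1-M_j]\le\rho .
\end{equation}

Fix a batch $j$, and let $I_j$ be the set of indices of its queries. Define a quantity $V_j$ and an event $H_j$ by
\[
V_j=\max_{\varepsilon\in\{\pm1\}^{I_j}}\Big\lVert\sum_{t\in I_j}\varepsilon_tv_t\Big\rVert_{L^2(p)},
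\qquad
H_j=\big\{M_{j-1}\ge0.9,\ M_j\le0.8,\ V_j\le3\sqrt{k_j}\big\}.
\]
Our aim is a lower bound on $\Prob[H_j]$.

Fix $t\in I_j$. We freeze $r$, $\omega$ and $(\varphi_{t'})_{t'\ne t}$, and let $\varphi_t$ go around the circle. We call this the \emph{loop}. Along the loop, each $M_l$ is a maximum of finitely many smooth functions. It is therefore Lipschitz, with derivative $\beta\ip{G_l}{v_t}$ almost everywhere. Steps 1 to 3 establish properties that most loops have.

\emph{Step 1: the loop is regular.}
Let $s'$ be $s$ with its $t$-th term removed, and let $\mu=p_{s'}$. Along the loop, $p\le e^{2\beta}\mu$ pointwise. Let $A$ be the event that $\norm{s'}_\infty\le2\beta\sqrt{k\log N}$. Neither $A$ nor $\mu$ depends on $(\omega_t,\varphi_t)$. Hoeffding's inequality gives $\Prob[A^c]\le2/N$. On $A$, condition~\eqref{eq:domain} shows that all entries of $\mu$, and of $p$ along the loop, are at most $\eta$.

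Let $\Gamma=\sum|\sum_i\mu(i)v_{t',i}v_{t'',i}|$, where the outer sum is over ordered pairs of distinct $t',t''\in I_j\setminus\{t\}$. Given the cosines, each inner sum has second moment at most $\sum_i\mu(i)^2$. Hence $\E[\Gamma\one_A]\le k_j^2\sqrt\eta\le10^{-3}k_j$, and $\Prob[A,\ \Gamma>k_j]\le10^{-3}$. If $\Gamma\le k_j$, then along the whole loop
\begin{equation}\label{eq:V}
V_j\le e^\beta\big(\sqrt{k_j+\Gamma}+1\big)\le3\sqrt{k_j}.
\end{equation}

The entries of $q_t$ are independent of each other and of $\mu$. They have mean $0$, and their squares have mean $1/2$ and variance $1/8$. Given $\mu$, on $A$, we get
\[
\E\,\big|\mathrm{Var}_\mu(q_t)-\tfrac12\big|\le\sqrt{\eta/8}+\eta/2\le10^{-3}.
\]
So $\Prob[A,\ \mathrm{Var}_\mu(q_t)<1/4]\le0.004$. Let $\mu_\lambda$ be the distribution proportional to $\mu e^{\lambda q_t}$. We have $p=\mu_\beta$ at $\varphi_t=0$ and $p=\mu_{-\beta}$ at $\varphi_t=\pi$. Moreover $\mu_\lambda\ge e^{-2\beta}\mu$ for $|\lambda|\le\beta$. If $\mathrm{Var}_\mu(q_t)\ge1/4$, it follows that
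\begin{equation}\label{eq:gap}
\ip{q_t}{\mu_\beta}-\ip{q_t}{\mu_{-\beta}}=\int_{-\beta}^\beta\mathrm{Var}_{\mu_\lambda}(q_t)\,d\lambda\ge\tfrac12\beta e^{-2\beta}>2\alpha .
\end{equation}
Altogether $A$, \eqref{eq:V} and~\eqref{eq:gap} hold except with probability $0.006$.

\emph{Step 2: the old mode is preserved.}
Condition on $r$, on $(\omega_{t'},\varphi_{t'})$ for all $t'\ne t$, and on the values $\cos(\omega_{t,i}-\varphi_t)$. This fixes $s$ and $A$. It also fixes $\Pi_{j-1}$, because $q_t$ is not among the queries of the first $j-1$ batches. So $M_{j-1}$ and $G_{j-1}$ are fixed, while the entries of $v_t$ still have independent uniform signs. On $A$, the conditional expectation of $|\ip{G_{j-1}}{v_t}|$ is thus at most $\norm{G_{j-1}}_2\le\frac12\sqrt{n\eta}$, by Lemma~\ref{lem:grad}.

By~\eqref{eq:mode}, $\Prob[M_{j-1}\le0.95]\le20\rho$. Since $\varphi_t$ is uniform and independent of the frozen variables,
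\[
\E\Big[\one_A\int_0^{2\pi}\one\{M_{j-1}\le0.95\}\,\beta|\ip{G_{j-1}}{v_t}|\,d\varphi_t\Big]\le20\pi\rho\beta\sqrt{n\eta}.
\]
If $M_{j-1}>0.95$ at $\varphi_t=0$ and $M_{j-1}<0.9$ somewhere on the loop, then the integral is at least $0.05$. We apply Markov's inequality to the integral, and~\eqref{eq:mode} at $\varphi_t=0$. With~\eqref{eq:contra} and $K\le k$, this gives
\[
\Prob\big[A,\ M_{j-1}<0.9\text{ somewhere on the loop}\big]\le20\rho+400\pi\rho\beta\sqrt{n\eta}\le0.202 .
\]

\emph{Step 3: the new mode changes.}
Consider the point $\varphi_t=0$. By~\eqref{eq:mode}, we have $M_j\ge0.9$ there except with probability $10\rho$. By accuracy and Markov's inequality, the samples on which $a_t$ errs by more than $\alpha$ have mass less than $1/2$, except with probability $2\rho$. When both statements hold, the mode answers $q_t$ to within $\alpha$. The same argument applies at $\varphi_t=\pi$. The total failure probability is at most $24\rho\le0.24$.

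Outside this failure event, \eqref{eq:gap} forces the modes at $0$ and $\pi$ to be different cells of $\Pi_j$. The mass of the first cell then moves continuously from at least $0.9$ to at most $0.1$. At some point it equals $1/2$, and at that point $M_j=1/2$. Consequently
\begin{equation}\label{eq:cross}
\int_0^{2\pi}\one\{M_j\le0.8\}\,\beta|\ip{G_j}{v_t}|\,d\varphi_t\ge0.3 .
\end{equation}

\emph{Step 4: summing over queries and batches.}
The failure probabilities of Steps 1 to 3 add up to less than $1/2$. On the remaining loops, \eqref{eq:cross} holds and its indicator equals $\one_{H_j}$. Therefore, for every $t\in I_j$,
\[
\E\big[\one_{H_j}\,\beta|\ip{G_j}{v_t}|\big]\ge\frac12\cdot\frac{0.3}{2\pi}\ge\frac1{42}.
\]
Let $\varepsilon_t\in\{\pm1\}$ be the sign of $\ip{G_j}{v_t}$. On $H_j$, Lemma~\ref{lem:grad} gives
\[
\sum_{t\in I_j}|\ip{G_j}{v_t}|=\Big\langle G_j,\sum_{t\in I_j}\varepsilon_tv_t\Big\rangle\le\tfrac12\sqrt n\,V_j\le\tfrac32\sqrt{nk_j}.
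\]
Combining the last two displays, we obtain $\beta\sqrt n\,\Prob[H_j]\ge\sqrt{k_j}/63$. Finally, $M_{j-1}-M_j$ is nonnegative, and it is at least $0.1$ on $H_j$. By~\eqref{eq:mode},
\[
\rho\beta\sqrt n\ \ge\ \beta\sqrt n\sum_{j=1}^B\E[M_{j-1}-M_j]\ \ge\ \frac K{630}.
\]
This contradicts~\eqref{eq:contra}.
\end{proof}

The order of the queries is used only in Step 2. That step also explains the threshold $N\approx k^2$. A random direction is nearly orthogonal to the gradient of the old mode, which gains a factor of about $\sqrt N$. This gain lets the disagreements accumulate for about $\sqrt N$ queries, and Theorem~\ref{th:gauss} shows that a mechanism can stop them from accumulating much further.

\section{Discussion: three regimes and the price of interaction}

We can now combine the bounds.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For the upper bound, we distinguish cases according to the smallest of the three terms. If it is $k^2$, we apply Proposition~\ref{prop:add} with batches of size one. If it is $\log^2N/\alpha^4$, then $T\le19k$ and we apply Theorem~\ref{th:mult}. If it is $N$, then $N\le k^2$, so $J=O(\log(k/\alpha))$, and we apply Theorem~\ref{th:gauss}.

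For the lower bound, note that a mechanism for $k$ queries also handles any $k'\le k$ queries. By Theorem~\ref{th:lower}, we have $n^*\ge10^{-8}k'^2/(\alpha^2\rho^2)$ whenever $k'\le k$ satisfies~\eqref{eq:domain}. In the two choices below, all integer parts are positive if $c$ is small enough and $C$ is large enough.

If $N\ge\alpha^{-16}$, take $k'=\min\{k,\lfloor\log N/(64\alpha)^2\rfloor\}$. The exponential in~\eqref{eq:domain} is at most $\sqrt N$, and $k'^2\le N^{1/4}\log^2N$. So~\eqref{eq:domain} holds for $N\ge C$, and $n^*\ge cF$.

If $N<\alpha^{-16}$, take
\[
k'=\min\Big\{k,\ \Big\lfloor\frac{\sqrt N}{3000}\Big\rfloor,\ \Big\lfloor\frac1{(32\alpha)^2\log N}\Big\rfloor\Big\}.
\]
The exponential is at most $e$, so~\eqref{eq:domain} holds. Up to a constant factor, $k'$ is at least $\min\{k,\sqrt N,\alpha^{-2}\log N\}/\log^2N$. Since $\log N\le16\log(1/\alpha)$, this gives the general lower bound. If moreover $N\log^2N\le\alpha^{-4}$, then $\sqrt N\le1/(\alpha^2\log N)$. In that case $k'$ is at least a constant times $\min\{k,\sqrt N\}$, and $n^*\ge cF$.
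\end{proof}

The table summarizes the three regimes. Logarithmic factors in $k$, $1/\alpha$ and $1/\rho$ are omitted.

\begin{center}
\begin{tabular}{lll}
\toprule
Regime & $\alpha^2\rho^2\,n^*$ & The mechanism pays for\\
\midrule
few queries & $k^2$ & every query (Proposition~\ref{prop:add})\\
many queries, large domain & $\log^2N/\alpha^4$ & every update (Theorem~\ref{th:mult})\\
many queries, small domain & $N$ & one noisy histogram (Theorem~\ref{th:gauss})\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds allow fully adaptive analysts, while the analyst of the lower bound ignores the answers. Up to logarithmic factors, adaptivity therefore costs nothing beyond the obligation to answer each query before seeing the next. On large domains, Proposition~\ref{prop:add} and Theorem~\ref{th:lower} measure the cost of this obligation up to a constant factor.

\begin{corollary}[Batches and composition]\label{cor:batch}
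Let $\alpha\le1/40$ and $\rho\le1/100$, and let $N$ satisfy~\eqref{eq:domain}. The sample complexity of the schedule $(k_1,\dots,k_B)$ is
\[
\Theta\Big(\frac{(\sqrt{k_1}+\dots+\sqrt{k_B})^2}{\alpha^2\rho^2}\Big).
\]
\end{corollary}

In particular, $B$ equal batches cost $\Theta(kB)$ times as many samples as one query. For $B=k$ the factor is $k^2$. The nearly linear adaptive composition asked about in~\cite{BGH} is thus impossible for an algorithm that receives its problems one at a time, even if they all concern the same distribution and the whole sample is available from the start.

\section{Lessons and open questions}

We have determined, up to logarithmic factors, the number of samples needed to answer adaptive statistical queries replicably. Viewing a mechanism as a robust probabilistic mapping was useful in both directions. The choice of divergence, and of the place where the noise is injected, gave the three upper bounds. The robustness of the sampling map gave the lower bound.

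Several questions remain. We have not determined the logarithmic factors in Theorem~\ref{th:main}, and we have used the same parameter $\rho$ for the failures of accuracy and of replication. The mechanism of Theorem~\ref{th:mult} uses $O(N)$ arithmetic operations per test, but we make no claim about the running time of the mechanisms based on Lemma~\ref{lem:couple}. Finally, our analysts learn about the seed only through the answers. It would be interesting to know what can be guaranteed when the seed is published before the analysis begins.

\end{document}
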